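# Complexity of Decentralized Control: The Average Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-horizon decentralized MDPs are NEXP-complete, and remain so under severe restrictions on how the agents interact. Such results leave room for the hope that typical instances are easier. We show that typical instances are hard. Draw a two-agent, locally fully observable Dec-MDP uniformly at random, with a large shared state-space and local components of fixed size. Acting optimally on nine instances in ten is NEXP-hard. The optimal value is also NEXP-hard on average: in the real-number model in general, and in the bit model when actions affect only rewards. These reductions yield unconditional exponential lower bounds on all but an exponentially small fraction of instances, at infinitely many sizes. Even inverse-polynomial approximation is intractable, unless NEXP has randomized exponential-time algorithms.

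## 1 Worst-case results and what they leave open

We start from the following result of Bernstein et al. [1]. Horizons are written in unary throughout.

**Theorem 1 (Worst Case).** Deciding whether a finite-horizon, two-agent Dec-MDP has a joint policy of at least a given value is NEXP-complete.

Approximation is also NEXP-hard [2]. The problem falls to NP when the agents run separate, fully observed MDPs and share only a reward [3, 4]. Allen and Zilberstein [5] showed how fragile this gain is: models with independent rewards, event-driven interactions, or state-dependent actions are all NEXP-complete. They also noted empirical signs that such problems may be easier on average, and left the average case open.

We study that question for the uniform distribution on factored Dec-MDPs. Nothing is planted, and every transition has positive probability. We prove hardness for optimal policies (Theorem 3), optimal values (Theorems 4 and 5), and near-optimal policies (Theorem 6). To our knowledge, no such results were known for uniformly random Dec-MDPs or Dec-POMDPs.

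### 1.1 The problem we reduce from

The reductions in [1, 5] begin with tiling, and separate their two cases by an exponentially small amount. The noise in a random instance would hide such a gap. We therefore use the theorem of Babai, Fortnow and Lund [6], in the form given by Ben-Sasson and Viola [7].

**Theorem 2 (Projection PCP).** For each $\mathcal L\in\mathrm{NEXP}$, a polynomial-time algorithm maps an input $x$ to a 3-CNF formula $\Phi$ on $\nu$ variables and maps $q_1,\dots,q_\nu:\mathbb F_2^r\to\mathbb F_2^r$. Each output bit of each $q_i$ is a constant, an input bit, or a negated input bit. Furthermore:

1. If $x\in\mathcal L$, some $F:\mathbb F_2^r\to\{0,1\}$ satisfies $\Phi(F(q_1\omega),\dots,F(q_\nu\omega))$ for every $\omega$.
2. If $x\notin\mathcal L$, every $F$ satisfies it for at most half of all $\omega$.

We also use two standard facts. There is a language in $\mathrm{NTIME}(2^n)\setminus\mathrm{NTIME}(2^{n/2})$ [8]. And the Berlekamp–Welch algorithm (see [9]) recovers a polynomial of degree at most $T$ from $10T$ evaluations, at most $4T$ of them wrong, in polynomial time.

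### 1.2 The basic reduction

The argument has three stages.

**Stage 1: Encode.** We turn $x$ into a *script*, a sequence of constant-size transition tables followed by a single joint decision. Its value reveals whether $x\in\mathcal L$, even if the tables are slightly perturbed.

**Stage 2: Locate.** In almost every instance, some path through the shared states follows the script closely. That path has positive probability, so an optimal policy must make the final decision well.

**Stage 3: Extract.** We vary the probabilities of the shared transitions along a line. The contribution of the path then dominates the leading coefficient of a polynomial, which we recover by interpolation.

### 1.3 Earlier work on average cases

Levin [10] introduced average-case completeness, and Venkatesan and Levin [11] obtained it by finding gadgets in random graphs. Their notion of hardness permits most instances to be easy. Interpolation along a line goes back to Lipton's treatment of the permanent [12, 9]. It has been applied to real-valued permanents [13] and spin-glass partition functions [14], and it gives hard-on-average algebraic encodings of EXP [15]. Those quantities are polynomials by definition, whereas ours is the optimum of a control problem.

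Our scripts adapt the clause-versus-variable game [16] and the use of routing networks in proof checking [17]. The padding in Theorem 6 follows Ben-David et al. [18]. In classical planning, by contrast, Bylander [19] found large ranges of random instances to be easy.

## 2 Random factored Dec-MDPs

We work in the factored, locally fully observable model of [4, 5].

**Definition 1 (Instance).** The state-space is $S_0\times U$, where $U=S_1\times S_2$ and $|S_0|=N$. In state $(z,u_1,u_2)$, agent $i$ observes $(z,u_i)$ and chooses $a_i\in A_i$. The team receives $R_z(u,a)\in[0,1]$, and the next state is $(z',u')$ with probability
$$Q(z'\mid z)\,K_{z,z'}(u'\mid u,a).$$
The start state $(z_0,u^0)$ is fixed, and actions are taken at times $0,\dots,T$. The instance is *uncontrolled* if no kernel $K_{z,z'}$ depends on $a$.

A joint policy $\pi$ maps each agent's observation histories to actions. We write $J(\pi)$ for its expected total reward, and $V=\max_\pi J(\pi)$. The policy is *$\varepsilon$-optimal* if $J(\pi)\ge V-\varepsilon$.

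A *path* is a sequence $\zeta=(z_0,\dots,z_t)$ of shared states, and its *length* is $t$. Its probability $Q(\zeta)$ is a product of entries of $Q$, whatever the policy. Let $W_\zeta(\pi)$ be the expected reward at time $t$, given $\zeta$. This quantity does not depend on $Q$, and
$$J(\pi)=\sum_{t=0}^{T}\ \sum_{\zeta\text{ of length }t}Q(\zeta)\,W_\zeta(\pi).\tag{1}$$

**Definition 2 (Uniform Ensembles).** Fix any constants $|S_1|\ge146$, $|S_2|\ge5$ and $|A_1|,|A_2|\ge4$. Let $N,T,b$ be any polynomials in a size parameter $k$ with
$$N\ge k^C,\qquad T\ge k,\qquad b\ge k,$$
where the constant $C$ is chosen below. Put $B=2^b$. The *general ensemble* is the uniform distribution on instances in which all entries of $Q$ and $K$ are positive multiples of $1/B$, and all rewards are multiples of $1/B$. The *uncontrolled ensemble* is the uniform distribution on the uncontrolled instances among these.

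For example, one may take $N=T=b=k^C$. In both ensembles, the rows of the tables and the individual rewards are independent. A uniform row of length $N$ is obtained by cutting $\{1,\dots,B\}$ at $N-1$ distinct random places. Instances can thus be sampled in polynomial time, up to an exponentially small error that we ignore. We always assume that $k$ is sufficiently large.

**Definition 3 (Closeness).** A *target* is a pair $(K^*,R^*)$, consisting of a stochastic matrix on $U$ and a reward table with entries in $[0,1]$. A kernel $K$ is *$\delta$-close* to $K^*$ if $K(\cdot\mid u,a)$ is within total variation distance $\delta$ of $K^*(\cdot\mid u)$ for all $u,a$. Reward tables are $\delta$-close if corresponding entries differ by at most $\delta$.

**Proposition 1.** In either ensemble:

1. There is a constant $d\ge2$, depending only on the local state and action sets, such that for $1/(2k^2)\le\delta\le1/2$, the pair $(K_{z,z'},R_{z'})$ is $\delta$-close to any given target with probability at least $\delta^d$.
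2. Except with probability $N^2e^{-k}$, every entry of $Q$ is at most $2k/N$.

*Proof.* Let $\kappa=|U|$, and consider a target row $p$. Set aside a coordinate of mass at least $1/\kappa$. Give each other coordinate $j$ any grid value in $(p_j,\,p_j+\delta/\kappa^2]$, and give the remaining mass to the coordinate set aside. This produces at least $(B\delta/2\kappa^2)^{\kappa-1}$ positive rows within $\delta$ of $p$, out of at most $B^{\kappa-1}$. A reward is within $\delta$ of its target with probability at least $\delta/2$. There are constantly many rows and rewards, and $\delta\le1/2$, so part 1 follows.

The first entry of a row of $Q$ exceeds $j/B$ only if no cut falls among the first $j$ places. This has probability at most $(1-j/(B-1))^{N-1}$, which is at most $e^{-k}$ for $j=\lfloor2kB/N\rfloor$. Symmetry and a union bound give part 2. □

We set $C=4d+3$. We will repeatedly use Hoeffding's inequality in the following form. For fixed weights $\lambda_{z'}\in[0,2k/N]$ summing to one, and independent $\xi_{z'}\in[0,1]$,
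$$\Pr\Big[\Big|\sum_{z'}\lambda_{z'}(\xi_{z'}-\mathbb E\xi_{z'})\Big|>\frac{k}{\sqrt N}\Big]\le2e^{-k}.\tag{2}$$

**Definition 4 (Rich Instance).** An instance is *rich* if, for every $z$ and every target, there are at least $k+2$ states $z'$ for which $(K_{z,z'},R_{z'})$ is $k^{-2}$-close to the target.

Note that richness does not involve $Q$.

**Proposition 2.** In either ensemble, all but a $2^{-k}$ fraction of instances are rich.

*Proof.* The targets form a bounded set of constant dimension, so they have a $1/(2k^2)$-net of polynomial size. Fix $z$ and a point of the net. The states $z'$ come within $1/(2k^2)$ of it independently, each with probability at least $p=(2k^2)^{-d}$. Our choice of $C$ gives $k/\sqrt N\le p/2$. By (2) with equal weights, at least $pN/2\ge k+2$ states do so, except with probability $2e^{-k}$. Now take a union bound over $z$ and the net. □

## 3 Scripts

**Definition 5 (Script).** A *script* of length $L$ is a tuple $\Gamma=(K_1^*,\dots,K_L^*;R^*)$ of stochastic matrices on $U$ and one reward table, where all rows of $K_1^*$ are equal. It generates a Markov chain $u^1,\dots,u^L$. A *strategy* $\sigma$ maps each agent's sequence $u_i^1,\dots,u_i^L$ to one action. Its value is $\mathrm{val}(\sigma)=\mathbb E\,R^*(u^L,a)$, and $\mathrm{val}(\Gamma)=\max_\sigma\mathrm{val}(\sigma)$.

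We identify four actions of each agent with the *labels* $(X,Y)\in\{0,1\}^2$, and treat any further actions as copies of $(0,0)$. We name one local state of agent 1 $\bot$. A strategy *claims* if agent 1 answers the sequence $\bot^L$ with a label having $Y=1$.

**Proposition 3.** For every $\mathcal L\in\mathrm{NEXP}$ there is a polynomial $L_0$ with the following property. Given $x$ and $L\ge L_0(|x|)$, one can construct a script $\Gamma$ of length $L$ in time polynomial in $L$ such that, with $\gamma=20/L$:

1. If $x\in\mathcal L$, then $\mathrm{val}(\Gamma)=1$, and every strategy that does not claim has value at most $1-\gamma$.
2. If $x\notin\mathcal L$, then $\mathrm{val}(\Gamma)=1-\gamma$, and every strategy that claims has value at most $1-2\gamma$.

The proof occupies the next three subsections. In Bernstein's reduction, the agents echo their observations to a system with polynomially many states. A script has constantly many states and takes no input from the agents until the end, so a different construction is needed.

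### 3.1 Details of the reduction: affine tests

We first replace the maps $q_i$, which may be far from injective, by bijections. A *test* on $\mathbb F_2^m$ consists of a nonempty affine subspace $Z$, affine bijections $\varphi_1,\varphi_2,\varphi_3$, and bits $\beta_1,\beta_2,\beta_3$. A function $G:\mathbb F_2^m\to\{0,1\}$ *fails* the test at $w$ if $w\in Z$ and $G(\varphi_jw)=\beta_j$ for $j=1,2,3$.

**Proposition 4.** From $x$ one can compute, in polynomial time, a list of tests and a number $\gamma_0\ge1/\mathrm{poly}(|x|)$ with the following properties. If $x\in\mathcal L$, some $G$ fails no test at any point. If $x\notin\mathcal L$, every $G$ fails some test on at least a $\gamma_0$ fraction of $\mathbb F_2^m$.

*Proof.* The maps $q_i$ of Theorem 2 are affine. Let $I_i$ be the image of $q_i$, and order the maps so that the dimensions $d_i=\dim I_i$ are nondecreasing.

Suppose that $i<j$ and that $I=I_i\cap I_j$ is nonempty. Put $Z_{ij}=q_j^{-1}(I)$. There are affine identifications
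$$Z_{ij}\cong I\times\mathbb F_2^{r-d_j},\qquad q_i^{-1}(I)\cong I\times\mathbb F_2^{r-d_i},$$
under which $q_j$ and $q_i$ become the projections onto $I$. Padding with zeros injects the first space into the second. By completing bases, we extend this injection to an affine bijection $\varphi_{ij}$ of $\mathbb F_2^r$. It satisfies $q_i\varphi_{ij}=q_j$ on $Z_{ij}$.

We impose three kinds of conditions on functions $G_1,\dots,G_\nu:\mathbb F_2^r\to\{0,1\}$:

1. $G_i(\omega)=G_i(\omega+v)$, for each $v$ in a basis of the kernel of the linear part of $q_i$.
2. $G_j(\omega)=G_i(\varphi_{ij}\omega)$ whenever $\omega\in Z_{ij}$.
3. Each clause of $\Phi$ holds at $(G_1(\omega),\dots,G_\nu(\omega))$.

If $x\in\mathcal L$, the functions $G_i=F\circ q_i$ satisfy all of them.

Conversely, suppose that each individual condition is violated on at most an $\epsilon$ fraction of $\mathbb F_2^r$. Any kernel vector $v$ is a sum of at most $r$ basis vectors, so $\Pr_\omega[G_i(\omega)\ne G_i(\omega+v)]\le r\epsilon$. Let $F_i(y)$ be a majority value of $G_i$ on the fiber $q_i^{-1}(y)$. Averaging over $v$, and using $\min(p,1-p)\le2p(1-p)$ on each fiber, we obtain
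$$\Pr_\omega[G_i(\omega)\ne F_i(q_i\omega)]\le r\epsilon.$$
Call these points *exceptional* for $i$.

Define $F(y)=F_i(y)$ for the least $i$ with $y\in I_i$, and arbitrarily if there is none. Suppose that $G_j(\omega)\ne F(q_j\omega)$. Then either $\omega$ is exceptional for $j$, or for some $i<j$, condition 2 is violated at $\omega$ or $\varphi_{ij}\omega$ is exceptional for $i$. This has probability at most $\nu(r+1)\epsilon$. Hence $F$ violates $\Phi$ with probability at most $(\nu^2(r+1)+|\Phi|)\epsilon$, where $|\Phi|$ counts clauses. If $x\notin\mathcal L$, this quantity is at least $1/2$, so $\epsilon$ is at least inverse polynomial.

Finally, code the indices $i$ as distinct binary vectors of length $\lceil\log_2\nu\rceil+2$, and put $G(i,\omega)=G_i(\omega)$. A condition on $\omega\in Z$ becomes a condition on $\{0\}\times Z$. A reference to $G_i(\varphi\omega)$ is made through the affine bijection $(c,\omega)\mapsto(c+i,\varphi\omega)$. Repeating references where necessary, each clause becomes one test and each equality becomes two. This loses a factor $O(\nu)$ in the fraction of failures. □

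### 3.2 Details of the reduction: a two-agent game

**The Program.** Given $G$, we carry out the tests by a program that manipulates one subset of $\mathbb F_2^m$, initially empty. Its instructions are these:

- **Fill:** replace the set by all of $\mathbb F_2^m$.
- **Move $g$:** replace the set by its image under $g$. Here $g$ is the rotation $w\mapsto(w_2,\dots,w_m,w_1)$, the negation of $w_1$, the addition of $w_2$ to $w_1$, or the addition of $w_1$ to $w_2$.
- **Cut:** retain the points with $w_1=0$.
- **Keep $\beta$:** retain the points with $G(w)=\beta$.
- **Assert:** require the set to be empty.

The two additions generate the swap of the first two coordinates. Together with rotation, this gives all coordinate permutations. By Gaussian elimination, any affine bijection is then a product of polynomially many moves.

For each test we write one block of instructions. The block begins with Fill, and alternates Cut with rotation until the set has the dimension of $Z$. It moves that set onto $Z$, and continues with
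$$\varphi_1;\ \text{Keep }\beta_1;\ \varphi_2\varphi_1^{-1};\ \text{Keep }\beta_2;\ \varphi_3\varphi_2^{-1};\ \text{Keep }\beta_3;\ \text{Assert}.$$
The points that reach Assert correspond exactly to the points where $G$ fails the test. Let $\Lambda$ be the total length of all the blocks.

**The Checks.** For each *layer* $\ell\in\{0,\dots,\Lambda\}$, the intended label of $(\ell,w)$ has $X=G(w)$, while $Y$ records whether $w$ is in the set after $\ell$ instructions.

A *check* of instruction $\ell$ compares a label $(X,Y)$ for $(\ell-1,w)$ with a label $(X',Y')$ for $(\ell,gw)$. Every instruction has a *copy check*, with $g$ the identity, which requires $X'=X$. Every instruction other than Fill has one more check:

| Instruction | Map | Requirement |
|---|---|---|
| Move $g$ | $g$ | $Y=1\Rightarrow Y'=1$ |
| Cut | identity | $(Y=1\text{ and }w_1=0)\Rightarrow Y'=1$ |
| Keep $\beta$ | identity | $(Y=1\text{ and }X=\beta)\Rightarrow Y'=1$ |
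| Assert | identity | $Y=0$ |

There are at most $2\Lambda$ checks, of nine types in all.

**The Game.** Draw $w\in\mathbb F_2^m$ uniformly, and play one of two rounds, each with probability $1/2$. Each agent answers its question with a label.

- *Check round.* Choose a check uniformly, say of instruction $\ell$, and a uniform bit $e$. Agent 1 is told the check and $w$. If $e=0$, agent 2 is told $(\ell-1,w)$, and the payoff is 1 if the two labels agree. If $e=1$, agent 2 is told $(\ell,gw)$, and the payoff is 1 if the check holds, with agent 1 supplying $(X,Y)$ and agent 2 supplying $(X',Y')$. In all other cases the payoff is 0.
- *Claim round.* Choose a Fill instruction $\ell$ uniformly. Agent 1 is told $\bot$, and agent 2 is told $(\ell,w)$. If agent 1 answers with $Y=1$, the payoff is the $Y$-bit of agent 2. Otherwise it is $1-2\gamma$.

**Correctness.** A strategy that does not claim earns at most $1-\gamma$, and the all-zero strategy earns exactly that. If $x\in\mathcal L$, the agents earn 1 by claiming and using the intended labels.

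Suppose that $x\notin\mathcal L$, and that a claiming strategy earns $1-\lambda$. The answers of agent 2 form a labeling $(X_\ell(w),Y_\ell(w))$. For a check $c$, let $\epsilon_c$ be the fraction of points $w$ at which this labeling violates $c$. At such a point the agents lose for at least one value of $e$, whatever agent 1 answers. For a Fill instruction $\ell$, let $f_\ell=\Pr_w[Y_\ell(w)=0]$. Counting losses in the two rounds gives
$$\sum_c\epsilon_c+\sum_\ell f_\ell\le8\Lambda\lambda.$$

Put $G=X_0$, and choose a test that $G$ fails on at least a $\gamma_0$ fraction of points. Follow one such point through the block for that test. Its position at each layer is its image under a fixed bijection. One of the following must occur:

1. Its $Y$-bit is 0 just after Fill.
2. One of the block's checks from the table is violated at its position.
3. Just before one of the three Keep instructions, its $X$-bit differs from $G$ at that position.

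Otherwise $Y=1$ would propagate as far as Assert, whose check would then be violated. For every $\ell$, the fraction of points with $X_\ell\ne G$ is at most the sum of $\epsilon_c$ over the copy checks. A union bound therefore gives $\gamma_0\le24\Lambda\lambda$. If $L\ge960\Lambda/\gamma_0$, then $\lambda\ge2\gamma$, as required.

### 3.3 Details of the reduction: states and transitions

It remains to deliver the questions through a Markov chain of constant size. The local state of agent 1 is *wait*, $\bot$, or a record holding a check type, a parity, and three bits. This makes $2+9\cdot2\cdot8=146$ states. The local state of agent 2 is *wait*, or a record holding a parity and one bit, which makes 5 states. In a claim round, agent 1 is in state $\bot$ throughout.

**Phase 1: Address.** The steps are numbered $0,\dots,2\Lambda$, and each agent is in state *wait* until it receives its record. For a check of instruction $\ell$, agent 1 receives the type of the check and the parity of $\ell$ at step $2\ell-1$. For a question about layer $\ell'$, agent 2 receives the parity of $\ell'$ at step $2\ell'$. All other bits are zero.

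**Phase 2: Data.** At step $i=1,\dots,m$, agent 2 holds the $i$th coordinate of its point. In a check round, agent 1 holds $(w_1,w_i,w_{i+1})$, where $w_{m+1}=w_1$.

**Phase 3: Hold.** The state remains fixed until $L$ steps have elapsed. We require $L\ge2\Lambda+1+m$.

**Correctness.** We verify that the joint process is Markov, with transitions depending on the step. During Address, if neither agent has a record, the current state determines the past. The same is true if exactly one agent has a record in a check round: the two records arrive at consecutive steps, so the first has only just arrived. In all remaining cases, the state is constant until the phase ends.

During Data, the current state determines $g$, and it determines $e$ because the parities agree exactly when $e=1$. The $i$th coordinate of $gw$ depends only on $i$ and $(w_1,w_i,w_{i+1})$. The next state is thus a function of the step, the current state, and fresh uniform bits. In a claim round, agent 2 simply receives a fresh bit.

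All these transition probabilities can be computed in polynomial time. We let every row of $K_1^*$ be the law of the first state, and fill the unreachable rows of later tables arbitrarily. The payoff depends only on the final state and the two actions, which defines $R^*$.

Finally, each agent's sequence of local states is a one-to-one function of its own question. Strategies for the script thus correspond to strategies for the game, with equal values. This proves Proposition 3. □

### 3.4 Scripts within a Dec-MDP

Let $\Gamma$ be a script from Proposition 3, with $L\le T$. A path $\zeta$ of length $T$ *follows* $\Gamma$ if the kernels on its last $L$ edges are $L^{-2}$-close to $K_1^*,\dots,K_L^*$, and its final reward table is $L^{-2}$-close to $R^*$.

Fix such a path and a *prefix* $h=(u^0,\dots,u^{T-L})$ of local states. Under a policy $\pi$, each agent's final action is then a function of its last $L$ local states. This defines a strategy $\sigma(\pi,\zeta,h)$ for $\Gamma$.

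**Proposition 5.** Let $E$ be a nonempty set of paths that follow $\Gamma$, with total probability $Q(E)$. If $\pi$ is $\varepsilon$-optimal, then in a run of $\pi$,
$$\mathbb E\big[\mathrm{val}(\sigma(\pi,\zeta,h))\mid\zeta\in E\big]\ \ge\ \mathrm{val}(\Gamma)-\frac\gamma5-\frac{\varepsilon}{Q(E)}.\tag{3}$$
If $\pi$ is optimal and $\zeta$ follows $\Gamma$, then
$$|W_\zeta(\pi)-\mathrm{val}(\Gamma)|\le\gamma/10.\tag{4}$$

*Proof.* Condition on $\zeta$ and $h$. Whatever actions are taken, each of the last $L$ local transitions is within $L^{-2}$ of the corresponding transition of the script. We couple the two processes step by step, and allow a further $L^{-2}$ for the reward. Under any policy, the expected final reward then differs from the value of the induced strategy by at most $(L+1)/L^2\le\gamma/10$. This gives the upper bound in (4).

Now alter $\pi$ only at time $T$, and only on paths in $E$, so that it plays an optimal strategy for $\Gamma$. This is permitted because both agents observe the path, and it affects no earlier reward. The new expected final reward, given $E$, is at least $\mathrm{val}(\Gamma)-\gamma/10$. The old one is therefore at least $\mathrm{val}(\Gamma)-\gamma/10-\varepsilon/Q(E)$. Taking $E=\{\zeta\}$ and $\varepsilon=0$ completes (4), and one more use of the coupling gives (3). □

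## 4 Complexity of the average case

We can now prove our main results. Until Section 4.3, given $x$ of length $n$, we take $k=n^a$, where the integer $a$ is large enough that $k-1\ge L_0(n)$. For the unconditional bounds, we fix $\mathcal L_*\in\mathrm{NTIME}(2^n)\setminus\mathrm{NTIME}(2^{n/2})$ and put $c=1/(2a)$ for that language, so that $k^c=\sqrt n$. Hypotheses about success rates are understood to hold for all large $k$.

### 4.1 Optimal policies

A policy written out in full is exponentially long, so we ask for much less. A *planner* is a deterministic algorithm that is given an instance, an agent, and one observation history, and returns one action. It is *optimal* on the instance if its answers form an optimal joint policy. Its *running time* on the instance is the longest time it takes on one such query.

**Theorem 3 (Optimal Policies).** In either ensemble:

1. Every language in NEXP can be decided in randomized polynomial time, given as an oracle any planner that is optimal on $9/10$ of all instances.
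2. If for every large $k$ even one rich instance has an optimal policy computed by circuits of size $\mathrm{poly}(k)$, then $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.
3. Let $T=k$. For every planner that is always optimal, there are infinitely many $k$ at which its running time exceeds $2^{k^c}$ on every rich instance, and hence on all but a $2^{-k}$ fraction of instances.

*Proof.* Construct the script for $x$ with $L=k$. In a rich instance we can find a path $\zeta$ that follows it: remain at $z_0$ for $T-k$ steps, and then choose each successor to match the next table.

Given an optimal policy $\pi$, simulate the local states along $\zeta$ to obtain a prefix $h$. One further query, at the history of agent 1 that continues $h$ with $\bot^L$, tells us whether $\sigma(\pi,\zeta,h)$ claims. Accept $x$ if it does. By Proposition 3, a wrong answer implies that the strategy has value at most $\mathrm{val}(\Gamma)-\gamma$. By (3) and Markov's inequality, this has probability at most $1/5$.

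For part 1, apply this procedure to a random instance. It succeeds with probability at least $(9/10-2^{-k})\cdot4/5>2/3$. For part 2, supply the instance and the circuits as advice, and use $\mathrm{BPP/poly}=\mathrm{P/poly}$.

For part 3, note that when $T=L$ the prefix is just the start state. The procedure then makes one fixed query and never errs. Suppose that, for every large $k$, the planner takes time at most $2^{k^c}$ on some rich instance. A nondeterministic machine can guess an instance and a path, verify that the path follows the script, and run the planner on that query for $2^{k^c}$ steps. It accepts if the planner halts and claims. This decides $\mathcal L_*$ in nondeterministic time $2^{O(\sqrt n)}$, a contradiction. □

### 4.2 Optimal values

In Theorem 3, the reduction chooses the history at which the planner is queried. The value problem offers no such freedom: the input is a random instance, and the output is the single number $V$. We begin with the uncontrolled ensemble, where the only departure from transition independence is that the agents' local noise is correlated.

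**Theorem 4 (Optimal Values).** In the uncontrolled ensemble:

1. Every language in NEXP can be decided in randomized polynomial time, given any oracle that returns $V$ on $9/10$ of all instances.
2. For every algorithm that always computes $V$, there are infinitely many $k$ at which it takes more than $2^{k^c}$ steps on all but a $2^{-k/2}$ fraction of instances.

Since $V$ is a multiple of $B^{-(2T+1)}$, it can be found by binary search, using polynomially many queries to the decision problem of Theorem 1. Part 1 thus shows that the average case and the worst case are equivalent under randomized polynomial-time reductions.

*Proof.* Construct the script for $x$ with $L=k-1$, and consider a rich instance.

**Choice of a Direction.** Using richness, greedily choose states $y_0,\dots,y_L,\tilde y$, distinct from each other and from $z_0$, such that:

- $K_{y_{j-1},y_j}$ is $L^{-2}$-close to $K_j^*$, for $1\le j\le L$;
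- $R_{y_L}$ is $L^{-2}$-close to $R^*$;
- all rewards at $y_0,\dots,y_{L-1}$ and $\tilde y$ are at most $L^{-2}$.

Let $\Delta$ be the matrix on $S_0$ with entry $+1$ on each of the edges
$$z_0\to y_0,\qquad y_0\to y_0,\qquad y_{j-1}\to y_j\quad(1\le j\le L).$$
In each of the $k$ rows involved, place $-1$ or $-2$ in column $\tilde y$, so that the row sums to zero. All other entries are zero. The matrix $\Delta$ depends on $x$, $K$ and $R$, but not on $Q$.

**The Leading Coefficient.** Replace $Q$ by $Q+s\Delta$. By (1), the value of a fixed policy $\pi$ is a polynomial $J_\pi(s)$ of degree at most $T$. Its coefficient of $s^T$ is
$$\theta(\pi)=\sum_{\zeta\text{ of length }T}\Delta(\zeta)\,W_\zeta(\pi),$$
where $\Delta(\zeta)$ is the product of the entries of $\Delta$ along $\zeta$.

Few paths have nonzero weight. Exactly one ends at each $y_j$, with weight 1, since the number of loops at $y_0$ is forced. The one ending at $y_L$ follows the script. The remaining paths end at $\tilde y$, and have negative weights totaling $-(L+1)$. Every path that does not end at $y_L$ has $0\le W_\zeta\le L^{-2}$, so together these paths contribute at most $(L+1)/L^2\le\gamma/10$ in absolute value.

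If $\pi$ is optimal, (4) now gives $|\theta(\pi)-\mathrm{val}(\Gamma)|\le\gamma/5$, and therefore
$$x\in\mathcal L\iff\theta(\pi)>1-\gamma/2.\tag{5}$$
So far the argument applies to both ensembles.

In an uncontrolled instance, $W_\zeta(\pi)$ depends only on the decisions made at the end of $\zeta$. One policy thus maximizes all the terms of (1) at once, for every $Q$. Hence the optimal value $V(s)$ is itself a polynomial, whose coefficient of $s^T$ decides $x$.

**The Randomized Reduction.** Draw a uniform instance and, provided the states above can be found, query the oracle at $s=j/B$ for $0\le j<10T$.

A given entry of $Q$ is at most $j/B$ with probability at most $jN/B$, by a union bound over the cuts. All the queries are therefore members of the ensemble, except with probability $20kTN/B=o(1)$.

For fixed $j$, the map from the sampled instance to the queried instance is injective. Each query is thus both valid and wrongly answered with probability at most $1/10$. By Markov's inequality, more than $4T$ valid queries are wrongly answered with probability at most $1/4$. With probability $3/4-o(1)$, then, Berlekamp–Welch recovers $V(s)$, and (5) decides $x$. This proves part 1.

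**The Unconditional Bound.** Call an instance *fast* if the algorithm solves it within $2^{k^c}$ steps. Suppose that more than a $2^{-k/2}$ fraction of instances are fast, for every large $k$.

Fix $x$ and a rich pair $(K,R)$. Partition the possible matrices $Q$ into *lines*, meaning maximal progressions with difference $\Delta/B$. At the last point of a line, one of $k$ specified entries is at most $2/B$. The number of lines is therefore at most $2kN/B$ times the number of matrices.

If no line, for any rich $(K,R)$, contained more than $T$ fast instances, then the fraction of fast instances would be at most
$$2^{-k}+2kNT/B<2^{-k/2}.$$
So for every long enough $x$, some line contains $T+1$ fast instances.

A nondeterministic machine can guess $K$ and $R$, construct $\Delta$, and guess $T+1$ distinct points of one line. It runs the algorithm on each for $2^{k^c}$ steps, rejecting if the construction fails or any run is unfinished. It then interpolates and applies (5). Every branch that gets this far obtains the right answer, and some branch does. This decides $\mathcal L_*$ in nondeterministic time $2^{O(\sqrt n)}$, a contradiction. □

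In the general ensemble, the optimal policy may change along a line, so $V(s)$ is only piecewise polynomial. We give two results for this case.

The first uses the real-number model, as in [13, 14]. Rows are uniform on their simplices, and rewards are uniform on $[0,1]$. Algorithms draw uniform reals, and perform arithmetic and comparisons at unit cost. Propositions 1 and 2 hold in this model by the same proofs, with volumes in place of counts.

**Theorem 5 (Optimal Values with Control).** In the general ensemble:

1. In the real-number model, every language in NEXP can be decided in randomized polynomial time, given any measurable oracle that returns $V$ with probability at least $9/10$.
2. In the bit model, no deterministic algorithm running in time $2^{\mathrm{poly}(k)}$ computes $V$ on $9/10$ of all instances, unless $\mathrm{NEXP}=\mathrm{coNEXP}$.

*Proof.* For part 1, construct $\Delta$ as before, and query the oracle at $s=j\eta$ for $0\le j<10T$, where $\eta$ is chosen below. There are $\Pi\le2^{2^{\mathrm{poly}(k)}}$ joint policies. On any line, there are at most $T\Pi^2$ points at which two distinct polynomials $J_\pi$ meet.

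Given $K$, $R$ and the line, $Q$ is uniform on a segment. Except with probability $2kN2^{-k}$, all $k$ entries that $\Delta$ decreases exceed $2\cdot2^{-k}$, so that the segment has length at least $2^{-k}$ in the parameter $s$. Hence the probability that $[0,10T\eta]$ contains a meeting point or leaves the segment is at most
$$2kN2^{-k}+(T\Pi^2+1)\cdot10T\eta\cdot2^k.$$
This is $o(1)$ for a number $\eta$ obtained from $1/2$ by polynomially many squarings.

Outside this event, a policy $\pi$ that is optimal at $s=0$ is optimal at every query. Translation preserves volume, so the oracle's errors are bounded just as in Theorem 4. We recover $J_\pi$ and apply (5).

For part 2, we decide the complement of $\mathcal L\in\mathrm{NEXP}$ in nondeterministic exponential time. Enumerate all $2^{\mathrm{poly}(k)}$ instances, and run the supposed algorithm on each. A *certificate* for an instance is a path $\zeta$ that follows the script, together with a policy $\pi$ whose value is at least the algorithm's output and for which $W_\zeta(\pi)<1-\gamma/2$. Certificates can be checked in exponential time. Guess certificates for more than half of all instances, and accept if they are valid.

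Where the algorithm is correct, the policy in a certificate must be optimal. If $x\in\mathcal L$, then by (4) no such instance has a certificate, so at most $1/10$ of all instances do. If $x\notin\mathcal L$, then by (4) every rich instance on which the algorithm is correct has one. These make up at least a $9/10-2^{-k}$ fraction. □

### 4.3 Near-optimal policies

The paths used so far are exponentially unlikely, and one might hope to escape the lower bounds by neglecting rare events. This does not suffice. We write REXP for the languages decidable in randomized time $2^{\mathrm{poly}(n)}$ with one-sided error.

**Theorem 6 (Approximation).** Fix any $\alpha>0$, and either ensemble. If a polynomial-time planner is $N^{-\alpha}$-optimal on an inverse-polynomial fraction of instances, then $\mathrm{NEXP}=\mathrm{REXP}$.

*Proof.* Construct the script for $x$ with $L=L_0(n)$, and put $p=L^{-2d}$. Choose $k=2^{\mathrm{poly}(n)}$ so that $k\ge L$ and
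$$N^{-\alpha}\le(\gamma/10)(p/2)^L.$$

Draw a uniform instance. For each $z$ and each $j\le L$, consider the successors $z'$ for which $(K_{z,z'},R_{z'})$ is $L^{-2}$-close to $(K_j^*,R^*)$. By Proposition 1 and (2), except with probability $2^{-k}$, all these sets have $Q(\cdot\mid z)$-mass at least $p-k/\sqrt N\ge p/2$. In that case, the set $E$ of paths that follow the script has $Q(E)\ge(p/2)^L$.

Simulate one run of the planner's policy $\pi$. If its path lies in $E$, compute $\mathrm{val}(\sigma(\pi,\zeta,h))$ exactly, using $2^{O(L)}$ queries. Accept if this value exceeds $1-\gamma$.

If $x\notin\mathcal L$, we never accept. Suppose that $x\in\mathcal L$, that the bound on $Q(E)$ holds, and that $\pi$ is $N^{-\alpha}$-optimal. By (3), the expected value of the strategy, given $E$, is at least $1-3\gamma/10$. We then accept with probability at least $\frac7{10}(p/2)^L$.

One trial therefore takes time $2^{\mathrm{poly}(n)}$ and accepts a member of $\mathcal L$ with probability at least $2^{-\mathrm{poly}(n)}$. Independent repetition completes the proof. □

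#### 4.3.1 A special, tractable case

In the worst case, independent rewards do not make a Dec-MDP any easier to solve [5]. On average they make a real difference to approximation. Call a policy *greedy* if each agent maximizes its own immediate reward.

**Proposition 6.** Draw $Q$ and $K$ as in the general ensemble. Independently, choose any rewards in $[0,1]$ of the form $R_z(u,a)=R_z^1(u_1,a_1)+R_z^2(u_2,a_2)$. Except with probability $2^{-k}$, a greedy policy is $(2kT/\sqrt N)$-optimal.

*Proof.* A greedy policy always earns $\rho(z,u)=\max_aR_z(u,a)$, and no policy earns more in that state. Define
$$\mu(z,u,a)=\sum_{z'}Q(z'\mid z)\sum_{u'}K_{z,z'}(u'\mid u,a)\,\rho(z',u').$$
Given $Q$ and $R$, the inner sums are independent, and their means do not depend on $(u,a)$. By Proposition 1 and (2), except with probability $2^{-k}$, every $\mu(z,u,a)$ is within $k/\sqrt N$ of a number depending only on $z$. The law of the shared state does not depend on the policy. Hence a greedy policy loses at most $2k/\sqrt N$ in expectation at each of the times $1,\dots,T$, and nothing at time 0. □

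When $T=k$, this error is less than $N^{-1/4}$. Theorem 6 shows that the same accuracy is intractable for the same dynamics with uniformly random joint rewards, unless $\mathrm{NEXP}=\mathrm{REXP}$.

### 4.4 Discussion of the results

A natural objection to any average-case analysis is that the choice of distribution is arbitrary. Parts 2 and 3 of Theorem 3 largely avoid it. They hold for every rich instance, and so apply to any distribution that concentrates on rich instances.

The results have limits. The constant $C$ is very large, so they say nothing about problems of benchmark size. The unconditional bounds hold at infinitely many sizes, and we have not shown that they hold at all large sizes. For values in the general ensemble with polynomially many bits of precision, we obtain the conditional bound of Theorem 5, but no polynomial-time reduction from NEXP. Finally, our arguments need a large shared state-space and a joint reward. The average-case complexity of exact planning with independent rewards, including the event-driven and state-dependent models of [5], remains open.

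## References

[1] Daniel S. Bernstein, Robert Givan, Neil Immerman, and Shlomo Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[2] Zinovi Rabinovich, Claudia V. Goldman, and Jeffrey S. Rosenschein. The complexity of multiagent systems: The price of silence. In *Proceedings of AAMAS*, 2003.

[3] Claudia V. Goldman and Shlomo Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22:143–174, 2004.

[4] Raphen Becker, Shlomo Zilberstein, Victor Lesser, and Claudia V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

[5] Martin Allen and Shlomo Zilberstein. Complexity of decentralized control: Special cases. In *Advances in Neural Information Processing Systems 22*, 2009. With supplemental materials.

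[6] László Babai, Lance Fortnow, and Carsten Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[7] Eli Ben-Sasson and Emanuele Viola. Short PCPs with projection queries. In *Proceedings of ICALP*, 2014.

[8] Joel I. Seiferas, Michael J. Fischer, and Albert R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM*, 25(1):146–167, 1978.

[9] Peter Gemmell and Madhu Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 43(4):169–174, 1992.

[10] Leonid A. Levin. Average case complete problems. *SIAM Journal on Computing*, 15(1):285–286, 1986.

[11] Ramarathnam Venkatesan and Leonid A. Levin. Random instances of a graph coloring problem are hard. In *Proceedings of STOC*, 1988.

[12] Richard J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, DIMACS Series, volume 2, 1991.

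[13] Scott Aaronson and Alex Arkhipov. The computational complexity of linear optics. In *Proceedings of STOC*, 2011.

[14] David Gamarnik and Eren C. Kızıldağ. Computing the partition function of the Sherrington–Kirkpatrick model is hard on average. arXiv:1810.05907.

[15] László Babai, Lance Fortnow, Noam Nisan, and Avi Wigderson. BPP has subexponential time simulations unless EXPTIME has publishable proofs. *Computational Complexity*, 3:307–318, 1993.

[16] Lance Fortnow, John Rompel, and Michael Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

[17] Alexander Polishchuk and Daniel A. Spielman. Nearly-linear size holographic proofs. In *Proceedings of STOC*, 1994.

[18] Shai Ben-David, Benny Chor, Oded Goldreich, and Michael Luby. On the theory of average case complexity. *Journal of Computer and System Sciences*, 44(2):193–219, 1992.

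[19] Tom Bylander. A probabilistic analysis of propositional STRIPS planning. *Artificial Intelligence*, 81:241–271, 1996.
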